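# Privacy Amplification by Small-Step Decentralized SGD in Dynamic Networks: A Sharp Law for Arbitrary Clipped Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy decentralized SGD is usually calibrated against an adversary who reads every message, although a participant reads only a few. We determine how much noise can be saved in a dynamic network with $n$ nodes and maximum degree $\Delta$ when the adversary reads $r\le n/\Delta$ messages per iteration. We study the Laplace-noise algorithm of Yuan et al., with lazy weights and gradients evaluated at the perturbed variables. The results concern $(\varepsilon,\delta)$-privacy, sufficiently many small steps, and topologies and observation sets that do not react to the messages. Privacy needs no convexity or smoothness, only bounded updates. On every connected dynamic network, the noise variance that protects a node is, on average over the nodes, $O((r/n)^{1/3}+(\Delta r/n)^{1/2})$ times the variance used against an adversary who reads everything. For $\Delta\ge4$, this dependence on $n,r,\Delta$ is sharp. For a static network and a fixed observed set, the factor is $O(r\log^2n/n)$. Under independent random rewiring, it is $O(\Delta^2r/n)$ for every honest node, which gives the accuracy of trusted-curator private SGD when the degree and coalition size are bounded.

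## 1. Introduction

In decentralized learning, $n$ nodes hold $m$ records each and cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1m\sum_{\xi\in D_i}F(x;\xi).\tag{1}$$

Yuan et al. [1] proposed D-(DP)²SGD for this problem on networks whose links change at every iteration. Each node adds independent Laplace noise to its model, broadcasts it, averages what it receives, and takes a stochastic gradient step. Their aim was to show that privacy and changing links cost little.

The privacy proof in [1] treats a single message. When records are reused, this guarantee must be composed over the run. Each node then adds enough noise to protect itself alone, and the privacy term in the error bound is $\sqrt n$ times that of a trusted curator.

A participant, however, hears only its current neighbors. A distant record reaches it mixed with the noise of other nodes, so privacy should be amplified. Two difficulties arise in proving this. First, unobserved nodes apply nonlinear, possibly discontinuous gradient maps to hidden states, and these maps might relay the information that averaging dilutes. Second, a changing topology takes a node away from its observer, but also lets one observer visit many nodes.

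We measure amplification by the *exposure* of a node, the fraction of the usual noise variance that suffices to protect it. Exposure $1$ means no amplification, and exposure $1/n$ is the trusted-curator level. In the small-step regime of Section 3, against a nonadaptive observer of $r$ messages per iteration, we obtain the following bounds for arbitrary clipped losses.

| Network | Exposure | Scope |
|---|---|---|
| Static, with a fixed observed set | $O(r\log^2n/n)$ | Average over nodes |
| Connected and dynamic, $\Delta r\le n$ | $O((r/n)^{1/3}+(\Delta r/n)^{1/2})$, sharp for $\Delta\ge4$ | Average over nodes |
| Independently rewired | $O(\Delta^2r/n)$ | Every honest node |

Thus dynamicity has a polynomial price in privacy. One moving node on an otherwise static tree of degree four raises the average exposure from nearly $1/n$ to order $n^{-1/3}$. With large degrees, it can remove the amplification altogether. Random movement instead protects every node, without keys, correlated noise, or extra gossip steps.

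Section 2 reviews earlier work. Sections 3 and 4 describe the model and the algorithm. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

## 2. Related Work

*2.1. Differentially Private Decentralized Learning.* The algorithm of [1] builds on decentralized parallel SGD [2]. Recent work treats time-varying directed networks [3]. Correlated or self-cancelling noise can approach trusted-curator accuracy [4, 5]. Our question is what independent noise already achieves.

Cyffers and Bellet [6] introduced privacy amplification by decentralization, for a token that visits nodes sequentially. The closest work is Muffliato [7], which injects noise and then performs many gossip steps, possibly on changing or random graphs. It introduced the mean privacy loss and bounded it by counting observed messages. Our rank argument descends from that observation, but we stop counting long before the network mixes. Linear-system and matrix-factorization methods [8, 9] give accounting formulas for a given topology under Gaussian noise. To our knowledge, these works neither determine the worst case over dynamic networks nor establish trusted-curator rates for every node with independent noise and one gossip step per gradient.

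*2.2. Privacy with Hidden States.* Our coupling follows the shifted-divergence method of [10, 11]. That method needs regularity of the gradient, which has been weakened as far as Hölder continuity [12]. We avoid regularity by adapting the privacy blanket of the shuffle model [13]. A noisy update can usually be simulated without evaluating the gradient, and we treat the rare exceptions as additional observations. We also use Nash's method for heat kernel decay and the shortest-path estimate for Metropolis weights [14, 15].

## 3. System Model and Problem Description

The node set is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. At iteration $k$, the network is a connected undirected graph $\mathcal G_k$ with degrees $d_{k,i}\le\Delta$. For $S\subseteq\mathcal V$, let $\mathcal N_k[S]$ be $S$ together with its neighbors. Each node holds $m\ge2$ records, and $N=nm$. Table 1 collects the notation.

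**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $K,\gamma,\varsigma$ | Number of iterations, step length, Laplace scale |
| $y_{k,i}$, $Y_k$ | Message of node $i$, and the $n\times d$ matrix with these rows |
| $\Vert\cdot\Vert$ | Euclidean norm, or Frobenius norm for matrices |
| $e_i$ | The $i$th coordinate vector |
| $C$ | An absolute constant that may change between lines |

At each iteration $k\le K$, the adversary reads the messages of a set $O_k$ with $|O_k|\le r$, where $1\le r\le n$. Its *view* consists of these messages, all the graphs, and the output. Except in Definition 3, the graphs and the sets $O_k$ are arbitrary but fixed in advance.

An honest-but-curious coalition $\mathcal C$ corresponds to $O_k=\mathcal N_k[\mathcal C]$. Its internal random choices can be resampled from these messages and its own data, so they reveal nothing further about other nodes.

**Definition 1** (see [6, 16]). The view is *$(\varepsilon,\delta)$-private for node $u$* if, for all datasets $D,D'$ differing in one record of $u$ and all events $E$,
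$$\mathbb P_D[\text{view}\in E]\le e^\varepsilon\,\mathbb P_{D'}[\text{view}\in E]+\delta .$$

**Definition 2** (Exposure). Fix $\delta\in(0,1)$. Node $u$ has *exposure* $\Lambda$ if the view is $(\varepsilon,\delta)$-private for $u$ for every $\varepsilon\in(0,1]$ such that

$$\varsigma\ \ge\ C_0\,\frac{\gamma G\sqrt{K\Lambda\ln(2/\delta)}}{m\varepsilon}.\tag{2}$$

Here $G$ is the bound in assumption 1 below, and $C_0$ is an absolute constant fixed in Lemma 12.

The choice $\Lambda=1$ is the usual composition calibration. With $\Lambda=1/n$, the average of the nodes' noise vectors has the order of variance that a trusted curator would add.

**Definition 3** (Rewired network). Fix any sequence of connected graphs of maximum degree at most $\Delta$. A *rewired network* relabels the vertices of each graph by an independent uniform permutation.

We use two assumptions. Put $\kappa=\sqrt d\,\gamma G/\varsigma$.

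1. **Bounded updates.** The update direction $g(x;\xi)$ is measurable and $\|g(x;\xi)\|\le G$. It may be the clipped gradient of any loss.
2. **Small steps, with parameter $\nu\le1/6$.** At least one of the following holds:
   - (a) $\kappa\le\nu/\Delta$;
   - (b) $\kappa\le1/2$, every $g(\cdot;\xi)$ is $L$-Lipschitz, and $\gamma L\le\nu$.

Under (2), $\kappa$ decreases as $K^{-1/2}$. Hence assumption 2(a), which says nothing about the loss, holds once $K\ge Cdm^2\varepsilon^2\Delta^2/(\nu^2\Lambda)$.

## 4. Algorithm

Define the lazy Metropolis matrix $W_k$ by

$$w_{k,ij}=\frac1{2\max\{d_{k,i},d_{k,j}\}}\ \text{ on edges},\qquad w_{k,ii}=1-\sum_{j\ne i}w_{k,ij},\tag{3}$$

with all other entries zero. It is symmetric and doubly stochastic. Its diagonal is at least $1/2$, so its spectrum lies in $[0,1]$.

**Algorithm 1.** Set $y_{0,i}=0$. For $k=0,\dots,K-1$, each node $i$ performs these steps.

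- (i) Broadcast $y_{k,i}$ and $d_{k,i}$, and compute row $i$ of $W_k$.
- (ii) Draw $\xi_{k,i}$ uniformly from $D_i$.
- (iii) Draw $\eta_{k,i}$ with independent $\mathrm{Lap}(\varsigma)$ coordinates.
- (iv) Update
$$y_{k+1,i}=\sum_jw_{k,ij}\,y_{k,j}-\gamma\,g(y_{k,i};\xi_{k,i})+\eta_{k,i}.\tag{4}$$

The output $\hat y$ is the message $y_{k,i}$ at a uniformly random pair $(k,i)$ with $k<K$.

Apart from the noise calibration, there are three changes from [1]. The edge weights are halved, the gradient is evaluated at the perturbed variable, and the output is a random iterate.

## 5. Main Results

Let

$$\Lambda_*=\Big(\frac rn\Big)^{1/3}+\Big(\frac{\Delta r}n\Big)^{1/2}.$$

Assumption 1 is in force throughout. The exposure bounds below do not depend on the data.

**Theorem 4** (Arbitrary dynamic networks). *Let $\Delta r\le n$ and $K\ge(n/r)^3\ln(2/\delta)$, and let assumption 2 hold with $\nu=r/(6n)$. For all graphs and observation sets fixed in advance, the nodes have exposures $\Lambda_1,\dots,\Lambda_n$ with*
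$$\frac1n\sum_u\Lambda_u\le C\Lambda_* .$$

By Markov's inequality, all but a fraction $\phi$ of the nodes have exposure $C\Lambda_*/\phi$. Some exceptions are unavoidable, since a leaf attached to a curious node has all its inputs and outputs observed.

**Theorem 5** (Sharpness). *There is an absolute constant $c_0>0$ with the following property. Let $\Delta\ge4$, $r=3c$ for an integer $c\ge1$, and $n\ge32\Delta r$. There are a connected dynamic network of maximum degree $\Delta$, a coalition of $c$ nodes reading $r$ messages per iteration, a linear loss, and a set of at least $n/21$ honest nodes for which the following holds. If $K\ge n$, $\varsigma\ge\gamma G$, $\delta\le\varepsilon\le c_0$, and the view is $(\varepsilon,\delta)$-private for any one of these nodes, then*
$$\varsigma\ge c_0\,\frac{\gamma G\sqrt{K\Lambda_*}}{m\varepsilon}.$$
*Only the edges incident to the coalition change.*

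This matches Theorem 4 up to a constant and the factor $\sqrt{\ln(2/\delta)}$ in (2). The next theorem shows that the movement is responsible.

**Theorem 6** (Static networks). *Suppose $\mathcal G_k$ and $O_k$ do not depend on $k$. Let $K\ge n^8\ln(2/\delta)$, and let assumption 2 hold with $\nu=n^{-3}$. Then the nodes have exposures with average at most $Cr\ln^2n/n$.*

**Theorem 7** (Rewired networks). *Fix a nonempty coalition $\mathcal C$ in a rewired network, with $r=|\mathcal C|(\Delta+1)\le n$. Let $K\ge(\Delta n/r)\ln^3(en/r)\ln(2/\delta)$, and let assumption 2 hold with $\nu=r/(6n)$. Then every node outside $\mathcal C$ has exposure $C\Delta^2r/n$.*

We next translate exposure into accuracy. Let $\chi=24n^2$ in general, and $\chi=4\Delta$ for a rewired network.

**Theorem 8** (Convergence). *Take equality in (2), and put*
$$\vartheta^2=\frac{G^2}{nK}+2C_0^2\,n\Lambda\,\frac{G^2d\ln(2/\delta)}{N^2\varepsilon^2}.$$

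*(i) Suppose $g=\nabla F$, each $f_i$ is $L$-smooth, and $f(0)-\inf f\le F_0$. If $\gamma=\sqrt{F_0/L}/(K\vartheta)\le1/L$, then*
$$\mathbb E\|\nabla f(\hat y)\|^2\le6\sqrt{LF_0}\,\vartheta+4LF_0\chi^2n/K .$$

*(ii) Suppose $F(\cdot;\xi)$ is convex, $g$ is a subgradient, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. If $\gamma=R/(K\vartheta)$, then*
$$\mathbb Ef(\hat y)-f(x^*)\le R\vartheta+4GR\chi\sqrt{n/K}.$$

**Corollary 9.** *Consider a rewired network with $\Delta$ and $|\mathcal C|$ bounded by constants and $|\mathcal C|(\Delta+1)\le n$. For $\varepsilon\le1$ and $K$ at least a polynomial in the problem parameters, Algorithm 1 can be made $(\varepsilon,\delta)$-private for every honest node. In the two settings of Theorem 8, it then achieves, respectively,*
$$\mathbb E\|\nabla f(\hat y)\|^2=O\Big(\frac{G\sqrt{LF_0d\ln(2/\delta)}}{N\varepsilon}\Big),\qquad \mathbb Ef(\hat y)-f(x^*)=O\Big(\frac{GR\sqrt{d\ln(2/\delta)}}{N\varepsilon}\Big).$$

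These are the rates of private gradient descent run by a curator holding all $N$ records [17, 18]. For small $\delta$, the second is the minimax rate of private convex empirical risk minimization, up to the logarithm [17].

## 6. Result Analysis

For densities $P,Q$, write $M_\alpha(P,Q)=\int P^\alpha Q^{1-\alpha}$. Also put
$$\Phi_{k,t}=W_{k+t-1}\cdots W_k,\qquad\Phi_{k,0}=I .$$
We regard the graph sequence as infinite and set $O_k=\emptyset$ for $k>K$.

### 6.1. Privacy Analysis

The first lemma turns a change in the sampled gradient into a displacement that is small with probability one.

**Lemma 10.** *Let $z,z'$ be jointly distributed in $\{\|x\|_1\le\varsigma/2\}$ with $\mathbb E\|z-z'\|\le w$. Let $Q,Q'$ be the laws of $z+\eta$ and $z'+\eta$, where $\eta$ is independent Laplace noise of scale $\varsigma$.*

*(a) There is a coupling $(\omega,\omega')$ of $Q,Q'$ with $\|\omega-\omega'\|\le ew$ almost surely.*

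*(b) For all $h\in\mathbb R^d$ and $\alpha\ge1$,*
$$M_\alpha\big(Q(\cdot-h),Q'\big)\le\exp\big(C\alpha^2(\|h\|^2+w^2)/\varsigma^2\big).$$

*Proof.* Let $p$ be the density of $\eta$, and put $z_t=(1-t)z+tz'$ and $Q_\theta=(1-\theta)Q+\theta Q'$. The $\ell_1$ ball has diameter $\varsigma$, so $p(x-z_t)\le eQ_\theta(x)$ for all $t,\theta\in[0,1]$. The field
$$\Psi(x)=\mathbb E\Big[(z'-z)\int_0^1p(x-z_t)\,dt\Big]$$
therefore satisfies $Q'-Q=-\operatorname{div}\Psi$ and $\|\Psi\|\le ewQ_\theta$.

(a) Let $A$ be closed. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\iota,\infty)$. Put $\varphi_\theta(x)=\psi(\operatorname{dist}(x,A)-\theta ew)$. Then
$$\frac d{d\theta}\int\varphi_\theta Q_\theta\ge\int|\psi'|\,(ewQ_\theta-\|\Psi\|)\ge0 .$$
Letting $\iota\to0$ gives $Q(A)\le Q'\{\operatorname{dist}(\cdot,A)\le ew\}$. By Strassen's theorem [19], this inequality for all closed $A$ is equivalent to the existence of the coupling.

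(b) Put $\zeta=Q/Q'-1=\operatorname{div}\Psi/Q'$. We have $\nabla p(x)=-\operatorname{sign}(x)p(x)/\varsigma$, and the signs are independent and uniform under $p$. Minkowski's and Khintchine's inequalities, with $p(\cdot-z_t)\le eQ'$, give
$$\|\zeta\|_{L^q(Q')}\le e\sqrt q\,w/\varsigma\qquad(q\ge1).$$
Thus $\zeta$ is centered and sub-Gaussian under $Q'$, and
$$M_\alpha(Q,Q')\le\mathbb E_{Q'}e^{\alpha\zeta}\le e^{C\alpha^2w^2/\varsigma^2}.$$

Two laws whose log-likelihood ratio is bounded in absolute value by $b$ satisfy $M_\alpha\le e^{\alpha(\alpha-1)b^2/2}$ [20]. Applying this to each Laplace coordinate and then adding $z$ gives $M_\alpha(Q(\cdot-h),Q)\le e^{\alpha^2\|h\|^2/(2\varsigma^2)}$. Combine the two estimates by the Cauchy–Schwarz inequality
$$M_\alpha(P,Q')^2\le M_{2\alpha}(P,Q)\,M_{2\alpha-1}(Q,Q').\qquad\square$$

Under assumption 2(a), *mark* each pair $(k,j)$ independently with probability $\kappa$, and put $\ell=0$. Under assumption 2(b), use no marks and put $\ell=\gamma L$. Let $A_k$ be the set of nodes marked at iteration $k$, with $A_{-1}=\emptyset$, and let $a=4\gamma G/m$.

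**Lemma 11.** *Let $D,D'$ differ in one record of $u$. The messages can be generated so that, given the marks, $Y_{k+1}=W_kY_k+\omega$, where the rows $\omega_j$ are conditionally independent with laws $Q^D_{k,j}(y_{k,j})$ such that:*

*(i) if $j\in A_k$, then $Q^D_{k,j}(y)=Q^{D'}_{k,j}(y)$;*

*(ii) if $j\notin A_k$, then $Q^D_{k,j}(y)$ and $Q^{D'}_{k,j}(y')$ satisfy the hypothesis of Lemma 10 with $w=\ell\|y-y'\|+a\mathbf 1\{j=u\}$.*

*Proof.* Every shift $-\gamma g$ has $\ell_1$ norm at most $\kappa\varsigma\le\varsigma/2$. Under 2(b), it suffices to sample the same record index in both datasets.

Under 2(a), every shifted density $p(\cdot+\gamma g)$ is at least $(1-\kappa)p$. For $j\ne u$, the law of $\eta-\gamma g$ is therefore $(1-\kappa)p+\kappa\tilde Q_j(y)$ for some probability law $\tilde Q_j(y)$. Use $\tilde Q_j(y)$ at a mark and $p$ otherwise.

At node $u$, let $\xi$ be the record that differs. The other records contribute a measure of mass $1-1/m$ that dominates $(1-\kappa-1/m)p$. The full law is thus
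$$\kappa\tilde Q_u(y)+\Big[\big(1-\kappa-\tfrac1m\big)p+\tfrac1m\,p\big(\cdot+\gamma g(y;\xi)\big)\Big],$$
where $\tilde Q_u(y)$ does not depend on $\xi$. Use $\tilde Q_u(y)$ at a mark and the normalized bracket otherwise. The latter has a nonzero shift with probability at most $2/m$. Coupling this event in the two datasets gives $w\le4\gamma G/m$, whatever $y$ and $y'$ are. $\square$

We give the adversary all inputs and outputs of marked updates:
$$\hat O_k=O_k\cup\mathcal N_k[A_k]\cup A_{k-1},\qquad\mathbb E|\hat O_k\setminus O_k|\le(\Delta+2)\kappa n\,\mathbf 1_{2(a)}\le3\nu n.\tag{5}$$

Fix an integer $\tau\ge2$. Let $\Pi_k$ be orthogonal projections on $\mathbb R^n$, where $\Pi_k$ is determined by the graphs and marks of iterations $k-1,\dots,k+\tau$. For $k\ge1$, define
$$v_{k,t}=\Phi_{k,t}(I-\Pi_k)e_u,\qquad V_k=\sum_{t=0}^{\min(\tau,k)-1}\big\|v_{k-t,t}|_{\hat O_k}\big\|,$$
$$X_{k,u}=\|\Pi_ke_u\|^2+V_k^2+\|v_{k,\tau}\|^2.\tag{6}$$

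These terms are the costs of hiding a displacement created at $u$. We cancel its $\Pi_k$ component at once, conceal the rest wherever it is observed, and cancel what remains after it has spread for $\tau$ iterations.

**Lemma 12.** *Under assumptions 1 and 2, on a network fixed in advance or a rewired network, node $u$ has exposure*
$$\frac1K\sum_{k=1}^K\mathbb EX_{k,u}+\frac{\tau^3\ln(2/\delta)}K+\ell^2\tau^2.\tag{7}$$

*Proof.* Condition on the graphs, the marks and the output index. Add the output message to the observed set of its iteration. This changes only one $V_k$, and always $V_k\le\tau$, so it increases $\sum_kX_{k,u}$ by at most $\tau^2$.

*Construction.* Let $Y$ be the run on $D$. We build a process $Z$ that agrees with $Y$ on all observed messages and whose law is close to that of the run $Y'$ on $D'$.

Put $b_{k,0}=e_u$. For $1\le t<\tau$, obtain $b_{k,t}$ from $v_{k,t}$ by setting the entries in $\hat O_{k+t}$ to zero. Start from $Z_0=0$, and write $\Gamma_k=Z_k-Y_k$. Vectors $s_k\in\mathbb R^d$ will be defined along the way, with $s_k=0$ for $k\le0$. At iteration $k$, set
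$$U_{k+1}=\sum_{t=1}^{\tau-1}b_{k+1-t,t}\,s_{k+1-t}^\top,\qquad h_k=U_{k+1}-W_k\Gamma_k .$$
Both are determined by the past, and $U_{k+1}$ vanishes on $\hat O_{k+1}$.

Independently for each node, draw a pair $(\omega_j,\omega_j')$ with $\omega_j\sim Q^D_{k,j}(y_{k,j})$, as follows.

- If $j\in\hat O_{k+1}$, put $\omega_j'=\omega_j$.
- Otherwise $j\notin A_k$, and we use Lemma 10(a) to give $\omega_j'$ the law $Q^{D'}_{k,j}(z_{k,j})$. These couplings can be selected measurably in the states.

Set
$$Y_{k+1}=W_kY_k+\omega,\qquad Z_{k+1}=W_kZ_k+h_k+\omega' .$$
Then $\Gamma_{k+1}=U_{k+1}+\omega'-\omega$ vanishes on $\hat O_{k+1}$, so the two views coincide. By Lemmas 10(a) and 11, we can define $s_{k+1}$ and $E_{k+1}$ with
$$\omega'-\omega=e_us_{k+1}^\top+E_{k+1},\qquad\|s_{k+1}\|\le ea,\qquad\|E_{k+1}\|\le e\ell\|\Gamma_k\| .$$
Since $e\ell\le1/2$ and $\|b_{k,t}\|\le1$, induction gives $\|\Gamma_k\|\le2ea\tau$.

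*Size of the shifts.* We have $h_0=0$, and for $k\ge1$,
$$h_k=\sum_{t=0}^{\tau-2}b_{k-t,t+1}s_{k-t}^\top-\sum_{t=0}^{\tau-1}W_kb_{k-t,t}s_{k-t}^\top-W_kE_k .$$
Replace each $b$ by the corresponding $v$. Because $W_kv_{k-t,t}=v_{k-t,t+1}$, the two sums then cancel except for the term $t=\tau-1$. Adding back the replacement errors gives
$$\|h_k\|\le ea\big(\|\Pi_ke_u\|+V_k+V_{k+1}+\|v_{k+1-\tau,\tau}\|+2e\ell\tau\big),\tag{8}$$
where terms with a nonpositive first index are absent. Also,
$$\mathbf 1\{u\in\hat O_k\}=\big\|e_u|_{\hat O_k}\big\|\le\|\Pi_ke_u\|+V_k.\tag{9}$$

*Divergence.* Given the joint past, compare the law of $Z_{k+1}$ with one step on $D'$ started from $Z_k$. Both are products over nodes.

If $j\in A_k$, then $\Gamma_k$ vanishes on $\mathcal N_k[\{j\}]$ and $U_{k+1}$ vanishes at $j$. Hence $h_{k,j}=0$ and $z_{k,j}=y_{k,j}$, and the two factors are equal by Lemma 11(i).

For the other nodes, apply Lemma 10(b). Take $w=0$ outside $\hat O_{k+1}$, and take $w$ from Lemma 11(ii) inside it. The one-step value of $\ln M_\alpha$ is then at most
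$$C\alpha^2\varsigma^{-2}\big(\|h_k\|^2+\ell^2\|\Gamma_k\|^2+a^2\mathbf 1\{u\in\hat O_{k+1}\}\big).$$
By (8) and (9), this has a bound that does not depend on the past. Since $M_\alpha$ is convex in its first argument, the same bound holds given only the past of $Z$. Multiplying over iterations yields $M_\alpha(Z,Y')\le e^{\alpha^2\rho}$, where
$$\rho=\frac{Ca^2}{\varsigma^2}\Big(\sum_{k=1}^KX_{k,u}+\tau^2+K\ell^2\tau^2\Big).$$
By data processing, this also bounds $M_\alpha$ between the views on $D$ and $D'$.

*Removing the conditioning.* The variable $X_{k,u}$ lies in $[0,3\tau^2]$ and depends only on iterations $k-\tau,\dots,k+\tau$. Indices in one residue class modulo $2\tau+1$ therefore give independent variables. With $\theta=1/(9\tau^3)$, Hölder's inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
$$\mathbb E\,e^{\theta\sum_kX_{k,u}}\le e^{2\theta\sum_k\mathbb EX_{k,u}} .$$
So, with probability at least $1-\delta/2$,
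$$\sum_kX_{k,u}\le2\sum_k\mathbb EX_{k,u}+9\tau^3\ln(2/\delta).$$
On this event, (2) with exposure (7) implies $\rho\le\varepsilon^2/(16\ln(2/\delta))$, for a sufficiently large absolute $C_0$.

Take $\alpha=4\ln(2/\delta)/\varepsilon\ge2$. By Markov's inequality, the likelihood ratio of the views exceeds $e^\varepsilon$ with probability at most $e^{\alpha^2\rho-\alpha\varepsilon/2}\le\delta/2$. The variables conditioned on are independent of the data, so averaging over them proves the lemma. $\square$

**Lemma 13.** *For the matrices (3) on connected graphs and $t\ge1$,*
$$\|\Phi_{k,t}e_i\|^2\le C\Big(\frac1n+\frac1{\sqrt t}+\frac\Delta t\Big).$$
*Moreover, $\|W_kx\|^2\le(1-1/(12n^2))\|x\|^2$ whenever $\sum_ix_i=0$.*

*Proof.* For any of these matrices $W$, the spectrum lies in $[0,1]$. Hence
$$\|x\|^2-\|Wx\|^2\ge\mathcal E(x):=\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2 .$$
The resistance $\sum1/w_{ij}$ of a path is at most four times the sum of its vertex degrees. Any vertex is adjacent to at most three vertices of a shortest path. So shortest paths have resistance at most $12n$. If $x$ has sum zero, two of its entries differ by at least $\|x\|/\sqrt n$. Cauchy–Schwarz along a shortest path between them proves the second claim.

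Now let $x$ be a probability vector with $q=\|x\|^2\ge2/n$. Its largest entry is at least $q$, and $S=\{i:x_i>q/2\}$ has fewer than $2/q\le n$ elements. Take a shortest path from a largest entry to the complement of $S$. All but its last two vertices have all their neighbors in $S$. Its degree sum is thus at most $3|S|+2\Delta$, and
$$\mathcal E(x)\ge\frac{(q/2)^2}{24/q+8\Delta}=\frac{q^3}{96+32\Delta q}.$$
The function $\psi(q)=48/q^2+32\Delta/q$ is convex and decreasing, and $|\psi'(q)|$ is the reciprocal of this bound. Therefore $\psi(q)$ grows by at least one per iteration until $q<2/n$. Since $q$ never increases, the first claim follows. $\square$

*Proof of Theorem 4.* Take $\tau=\lceil n\Lambda_*/r\rceil$, and let $\Pi_k$ project onto
$$\operatorname{span}\{\Phi_{k,t}^\top e_j:\ 0\le t<\tau,\ j\in\hat O_{k+t}\}.$$
Then every $V_k$ is zero. By (5), the expected rank of $\Pi_k$ is at most $2r\tau$. Summing (6) over $u$ and using Lemma 13 gives
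$$\frac1n\sum_u\mathbb EX_{k,u}\le\frac{\mathbb E\operatorname{rank}\Pi_k+\|\Phi_{k,\tau}\|^2}n\le C\Big(\frac{r\tau}n+\frac1{\sqrt\tau}+\frac\Delta\tau\Big)\le C\Lambda_* .$$
The last step uses $\tau\ge(n/r)^{2/3}$, $\tau\ge\sqrt{\Delta n/r}$ and $\tau\le2n\Lambda_*/r$. The other two terms of (7) are at most $8\Lambda_*^3$ and $\Lambda_*^2$, and $\Lambda_*\le2$. $\square$

*Proof of Theorem 5.* Put $\tau(s)=s(2\Delta+4s)$. Choose the largest integer $s\ge2$ with $6sc\,\tau(s)\le n$, which exists because $n\ge96c\Delta$. Write $\tau=\tau(s)$. The defining inequality gives $1/s\ge\Lambda_*$, and maximality gives $sc\tau\ge n/21$.

*The network.* A *leg* is a path of $s$ vertices whose first vertex is attached to a hub. Its last vertex is its *tip*. Take $c\tau$ pairs of legs, with the two legs of a pair on the same hub. Put $\lfloor(\Delta-2)/2\rfloor\ge\Delta/5$ pairs on each hub, except possibly the last. Join the hubs in a path, and add leaves until each hub has degree $\Delta$.

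The hubs and added leaves number at most $(5c\tau/\Delta+1)(\Delta+1)\le7c\tau$. With the legs and the coalition, we have used at most $6sc\tau$ vertices. Attach any remaining vertices as a path to an added leaf of the first hub.

Assign $\tau$ pairs to each curious node. It visits them cyclically, and is adjacent to the two tips of one pair at each iteration. The network is always connected, and $|O_k|=3c$.

Let $u$ be at position $j\ge(s+1)/2$ on a leg. There are at least $sc\tau\ge n/21$ such nodes. Take $F(x;\xi)=\langle x,\xi\rangle$. In $D$ all records are zero, and in $D'$ one record of $u$ is $Ge_1$. Only the first model coordinate is used below.

*The statistic.* Let $z_k\in\mathbb R^s$ be the messages on the leg of $u$ minus those on its partner leg. The contributions of the hub and the curious node cancel, so
$$z_{k+1}=Pz_k-\tfrac14\mathbf 1\{\text{visit at }k\}\,z_k(s)e_s+\omega_{k+1}.$$
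Here $\omega_{k+1}$ is the difference of the noise and gradient terms, and $I-P$ is the weighted Laplacian of a leg grounded at its hub. The matrix $P$ is entrywise nonnegative and positive semidefinite, and
$$(I-P)^{-1}_{ii'}=\mathcal R(\min\{i,i'\}),\qquad\mathcal R(i)=2\Delta+4(i-1).$$
This inverse has trace at most $\tau$, so the eigenvalues of $P$ are at most $1-1/\tau$.

The coalition observes $z_k(s)$ at every visit. It can therefore remove the effect of its visits and compute, at each visit, the last coordinate of $z_k^\circ=\sum_{l=1}^kP^{k-l}\omega_l$. Let $\mathcal K$ be the set of visits in $[2\tau,K]$, and let $H=|\mathcal K|\ge K/(2\tau)$. Consider
$$T=\sum_{k\in\mathcal K}z_k^\circ(s)=\sum_{l\ge1}\langle\varphi_l,\omega_l\rangle,\qquad\varphi_l=\sum_{k\in\mathcal K,\ k\ge l}P^{k-l}e_s\ge0 .$$
The spectral bound gives
$$\sum_l\|\varphi_l\|^2\le\mathcal R(s)\sum_{k,k'\in\mathcal K}e^{-|k-k'|/\tau}\le3H\mathcal R(s).$$
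Since $\mathcal R(s)/2\le\mathcal R(j)\le\mathcal R(s)$, it also gives
$$\sum_l\varphi_l(j)=\sum_{k\in\mathcal K}e_j^\top(I-P^k)(I-P)^{-1}e_s\ge H\big(\mathcal R(j)-e^{-2}\mathcal R(s)\big)\ge\tfrac13H\mathcal R(s).$$

*The test.* Under $D$, the statistic $T$ is symmetric and log-concave, with variance $\sigma^2=4\varsigma^2\sum_l\|\varphi_l\|^2$. Under $D'$, it is reduced by the independent variable $S=\gamma G\sum_l\varphi_l(j)B_l$, where the $B_l$ are independent Bernoulli$(1/m)$. As $\mathcal R(s)/\tau\ge3/(4s)$,
$$\mu:=\frac{\mathbb ES}\sigma\ge\frac{\gamma G\sqrt{H\mathcal R(s)}}{Cm\varsigma}\ge\frac{\gamma G\sqrt{K\Lambda_*}}{Cm\varsigma}.$$

Chebyshev's inequality and unimodality give $\mathbb P_D[0<T\le x\sigma]\ge\frac3{16}\min\{x,1\}$ for $x\ge0$. Each summand of $S/\sigma$ lies in $[0,1]$ because $\gamma G\le\varsigma$. Hence $\mathbb Ee^{-S/\sigma}\le e^{-\mu/2}$, and
$$\mathbb P_{D'}[T\le0]\ge\tfrac12+\tfrac3{16}\big(1-e^{-\mu/2}\big).$$
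Privacy bounds the left side by $e^\varepsilon/2+\delta\le\frac12+2\varepsilon$. For small $c_0$, this forces $\mu\le C\varepsilon$, which proves the theorem. $\square$

*Proof of Theorem 6.* Let $W$ and $O$ be the fixed matrix and observed set. Take $\tau=\lceil12n^2\ln n\rceil$ and $q=\lceil\log_2(2\tau n^2)\rceil$. Lemma 13 gives $\|W^\tau\|^2\le2$.

Write the eigenvalues of $W$ as $e^{-z}$ with $z\in[0,\infty]$. Partition this range into $[0,1/\tau)$, the intervals $[b,2b)$ with $b=2^i/\tau<q$ for $i\ge0$, and a final interval inside $[q,\infty]$. On each piece, every function $e^{-tz}$ with integer $0\le t<\tau$ is within $2^{1-q}$ of a polynomial of degree below $q$. On the first piece, use the Taylor polynomial at zero, and on the last use a constant. On $[b,2b)$, the Taylor remainder at $2b$ is at most
$$\sum_{i\ge q}e^{-2bt}\frac{(bt)^i}{i!}\le2^{-q}.$$
These piecewise polynomials form a space $\mathcal P$ of dimension $O(\ln^2n)$.

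Let $\Pi_k$ project onto the span of the vectors $\psi(W)e_j$, for $\psi\in\mathcal P$ and $j\in O$, and of the vectors $W^te_j$, for $t<\tau$ and $j\in\hat O_{k+t}\setminus O$. By (5), its expected rank is at most $Cr\ln^2n+3\nu n\tau\le Cr\ln^2n$. The approximation gives $V_k\le\tau\sqrt r\,2^{1-q}\le1/n$. Thus $\sum_u\mathbb EX_{k,u}\le Cr\ln^2n$. The other terms of (7) are $O(1/n)$. $\square$

*Proof of Theorem 7.* Take $\Pi_k=0$ and $\tau=\lceil2\Delta\ln(en/r)\rceil$. Put $\lambda=1-1/(2\Delta)$ and $J=\mathbf 1\mathbf 1^\top/n$.

Every entry of $W_k$ is at most $\lambda$, so $\|W_k\|^2\le n\lambda$. Invariance under relabeling then gives
$$\mathbb EW_k^2=J+\frac{\|W_k\|^2-1}{n-1}(I-J)\preceq J+\lambda(I-J).\tag{10}$$
By independence, each row and each column of $\Phi_{k,t}$ has expected squared norm at most $1/n+\lambda^t$. In particular, $\mathbb E\|v_{k,\tau}\|^2\le2r/n$.

The set $\hat O_k$ is independent of $\Phi_{k-t,t}$, and $\mathbb E|\hat O_k|\le2r$. The honest nodes are exchangeable and number at least $n/2$. So, for each honest $u$,
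$$\mathbb E\big\|v_{k-t,t}|_{\hat O_k}\big\|^2\le\frac2n\,\mathbb E\sum_{j\in\hat O_k}\|e_j^\top\Phi_{k-t,t}\|^2\le\frac{4r}n\Big(\frac1n+\lambda^t\Big).$$
Minkowski's inequality yields
$$\mathbb EV_k^2\le\frac{4r}n\Big(\frac\tau{\sqrt n}+4\Delta\Big)^2\le C\Delta^2\frac rn .$$
The assumed bound on $K$ controls the second term of (7). The third is at most $C\Delta^2(r/n)^2\ln^2(en/r)\le C\Delta^2r/n$. $\square$

### 6.2. Convergence Rate Analysis

The argument follows the usual analysis of the averaged model [2].

*Proof of Theorem 8.* Put $v=G^2+2d\varsigma^2/\gamma^2=nK\vartheta^2$, and let $\bar y_k$ be the average message. By Lemma 13, or by (10) for a rewired network, mixing contracts the root mean square disagreement by a factor $1-1/\chi$. Each local increment has second moment at most $\gamma^2v$. Therefore
$$\frac1n\sum_i\mathbb E\|y_{k,i}-\bar y_k\|^2\le\gamma^2\chi^2v.\tag{11}$$
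Given the past, $\bar y_{k+1}-\bar y_k$ has mean $-\gamma\bar g_k$, where $\bar g_k=\frac1n\sum_i\nabla f_i(y_{k,i})$, and variance at most $\gamma^2v/n$.

(i) Smoothness and $\gamma L\le1$ give
$$\mathbb Ef(\bar y_{k+1})\le\mathbb Ef(\bar y_k)-\frac\gamma2\mathbb E\|\nabla f(\bar y_k)\|^2+\frac\gamma2\mathbb E\|\nabla f(\bar y_k)-\bar g_k\|^2+\frac{L\gamma^2v}{2n}.$$
Sum over $k$. Use (11) for the third term, and again to pass from $\bar y_k$ to a random node. This gives
$$\mathbb E\|\nabla f(\hat y)\|^2\le\frac{4F_0}{\gamma K}+\frac{2\gamma Lv}n+4L^2\gamma^2\chi^2v .$$
Substituting $\gamma$ proves (i).

(ii) Here $\nabla f_i$ denotes the mean subgradient, and each $f_i$ is $G$-Lipschitz. Convexity gives
$$\langle\bar g_k,\bar y_k-x^*\rangle\ge f(\bar y_k)-f(x^*)-\frac{2G}n\sum_i\|y_{k,i}-\bar y_k\| .$$
Expand $\mathbb E\|\bar y_{k+1}-x^*\|^2$, sum over $k$, and use (11) to obtain
$$\mathbb Ef(\hat y)-f(x^*)\le\frac{R^2}{2\gamma K}+\frac\gamma2\Big(G^2+\frac vn\Big)+3G\gamma\chi\sqrt v .$$
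Since $G\le\sqrt v$ and $\gamma\sqrt v=R\sqrt{n/K}$, claim (ii) follows. $\square$

*Proof of Corollary 9.* Take equality in (2) with the exposure of Theorem 7, so that $n\Lambda=O(1)$. For polynomially large $K$, assumption 2(a) and the conditions of Theorems 7 and 8 hold. For such $K$, the terms of Theorem 8 that decrease with $K$ are also smaller than the privacy term. $\square$

## 7. Conclusion

In the small-step regime, and against nonadaptive observers, we determined the worst-case privacy amplification of Algorithm 1 on connected dynamic networks for arbitrary clipped losses. With bounded degree and a bounded coalition, average exposure is nearly $1/n$ on static networks and can be of order $n^{-1/3}$ on dynamic ones. Independent rewiring gives order $1/n$ to every honest node.

The required iteration counts are polynomial but large, and we have not optimized them. The lower bound concerns Algorithm 1, not protocols with correlated noise. We leave open the corresponding law for an observer whose movements depend on the messages it has read.
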